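# BIAS–VARIANCE TRADEOFFS OVER FINITELY MANY CONVEX PARAMETER SPACES

Claude

*Autonomous unpublished manuscript*

A linear functional is to be estimated in Gaussian white noise, with separate bounds on the bias and the variance over each of finitely many convex classes. A geometric condition is shown to be necessary for a measurable estimator to meet these bounds. Once certain distances in the condition are shifted by a constant multiple of the noise level, it is also sufficient, up to a factor $1+\eta$ in the standard deviation and a constant number of standard deviations in the bias. The constants depend only on $\eta$ and the number of classes. For one class the criterion is the exact formula of Low (1995). For a union of two classes that formula can be wrong by a power of the noise level.

**1. Introduction.** An estimator of a nonparametric functional can usually be made less variable only by accepting more bias. The terms of this exchange are known exactly when the parameter space is convex. Suppose that one observes

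$$Y(t)=\int_0^t Kf(x)\,dx+\sigma W(t),\qquad 0\le t\le 1, \tag{1.1}$$

where $W$ is Brownian motion, $K$ is a linear map into $H=L_2[0,1]$ and $f\in\mathscr F$. For a linear functional $L$, let $B(V,\sigma)$ be the infimum of the maximum absolute bias over $\mathscr F$, taken over all estimators with variance at most $V$ on $\mathscr F$. Put

$$\omega(\varepsilon)=\sup\{|Lf-Lg|:\ \|Kf-Kg\|\le\varepsilon,\ f,g\in\mathscr F\}.$$

Theorem 2 of Low (1995) states that, for closed convex $\mathscr F$ and under continuity conditions on $K$ and $L$,

$$B(V,\sigma)=\tfrac12\sup_{\varepsilon>0}\big[\omega(\varepsilon)-\varepsilon\sqrt V/\sigma\big]_+ , \tag{1.2}$$

and that affine estimators are optimal.

This theorem concerns one convex class and one pair of constraints. Cai and Low (2004) constructed affine estimators with a given variance whose bias is bounded above on one convex class and below on another. They used these to find minimax rates over finite unions of convex sets and, in Cai and Low (2005), adaptive rates. Juditsky and Nemirovski (2018) treated unions in more general models. These rate results concern a total error and do not say how it can be divided between bias and variance.

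Derumigny and Schmidt-Hieber (2023) gave general lower bounds for that division and applied them to several models, all in nonadaptive settings. Abstract bounds for the variance of estimators with prescribed expectations go back to Barankin (1949).

This paper extends (1.2) to arbitrary convex classes $\mathscr F_1,\dots,\mathscr F_k$, each with its own bias and variance bounds. The classes need not be nested, symmetric, closed or bounded, and they need not intersect. The hardest line segment behind (1.2) is replaced by a hardest broken line, which may pass from one class to another.

The result is easiest to describe for $\mathscr F=\bigcup_j\mathscr F_j$ and a common variance bound $V>0$. Let

$$\Gamma(\sigma)=\sup\Big\{Lf_1-Lg_n-\sqrt V\sum_{\nu=1}^n\frac{\|Kf_\nu-Kg_\nu\|}{\sigma}-\sqrt V\sum_{\nu=1}^{n-1}\exp\frac{\|Kg_\nu-Kf_{\nu+1}\|^2}{16\sigma^2}\Big\}, \tag{1.3}$$

where the supremum is over $n\le k$, distinct indices $j_1,\dots,j_n$ and $f_\nu,g_\nu\in\mathscr F_{j_\nu}$. We show that for $0<\eta<1$,

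$$\tfrac12\Gamma((1-\eta)\sigma)-C\sqrt V\ \le\ B(V,\sigma)\ \le\ \tfrac12\Gamma((1+\eta)\sigma)+C\sqrt V, \tag{1.4}$$

with $C$ depending only on $k$ and $\eta$.

The exponential term changes the nature of the tradeoff. For a union of two smoothness classes, the variance can be reduced by a power of $\sigma$ at only a logarithmic cost in bias, and we find this cost with its exact constant. We also obtain an explicit tradeoff for two nested classes, and an exact small-noise version of (1.2) for every continuous functional on every compact subset of $H$.

For $k\ge2$ the criterion does not resolve biases which are small compared with the standard deviation. Examples at the end show that neither the additive term nor the factor $1+\eta$ can be removed from it. No claim is made that the dependence on $k$ is best possible.

Section 2 treats the underlying normal mean problems. Section 3 contains the main theorem, and Section 4 its consequences.

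**2. Normal mean problems.** For $y\in H$ let $P_y$ be the law of $Y$ when $Kf=\sigma y$. Under $P_y$ the statistic $X(u)=\sigma^{-1}\int u\,dY$ is $N(\langle u,y\rangle,\|u\|^2)$. For an estimator $\delta$, write $m(y)$ for its mean and $\mu(y)$ for a median under $P_y$. Throughout,

$$w(r)=\exp(r_+^2/4),\qquad r\in\mathbb R .$$

This function is convex and nondecreasing.

The lower bounds rest on two facts about a one-dimensional normal shift. The first is the integrated Cramér–Rao inequality used by Low (1995); see also Lemma 2.3 of Derumigny and Schmidt-Hieber (2023). The second is a two-point bound in the spirit of Lepski (1990) and Brown and Low (1996). It is stated for medians so that it can be used at points where the variance is unconstrained.

LEMMA 1. (i) *If $\operatorname{Var}\delta\le s^2$ at every point of a curve of length $\ell$ from $x$ to $x'$, then $|m(x)-m(x')|\le s\ell$.*

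(ii) *If $\operatorname{Var}_x\delta\le s^2$ and $r=\|y-x\|$, then*

$$|\mu(y)-m(x)|+sr\le s\,w(r+2). \tag{2.1}$$

PROOF. With $r=\|y-x\|$, the likelihood ratio $dP_y/dP_x$ has variance $e^{r^2}-1$ under $P_x$. By the Cauchy–Schwarz inequality,

$$|m(y)-m(x)|^2\le (e^{r^2}-1)\operatorname{Var}_x\delta . \tag{2.2}$$

For (i), cut the curve into $n$ arcs of equal length, apply (2.2) to each, and let $n\to\infty$.

For (ii), the event $\{|\delta-m(x)|\ge|\mu(y)-m(x)|\}$ has $P_y$-probability at least $1/2$. By the Neyman–Pearson lemma its $P_x$-probability is at least $\Phi(-r)\ge\varphi(r+1)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Chebyshev's inequality gives

$$|\mu(y)-m(x)|\le s(2\pi)^{1/4}w(r+1).$$

Also $r\le(r+1)^2/4\le e^{-1}w(r+1)$. Since $(2\pi)^{1/4}+e^{-1}<2<e^{3/4}\le w(r+2)/w(r+1)$, (2.1) follows. □

The upper bounds rest on a finite-dimensional construction which combines several target mean functions into one estimator. For a finite set $U$ of unit vectors write

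$$|y|_U=\max_{u\in U}|\langle u,y\rangle| .$$

We use the Gaussian Poincaré inequality [Chen (1982)]: if $Z$ is a standard normal vector, $g$ is continuously differentiable and $Eg^2(Z)<\infty$, then $\operatorname{Var}g(Z)\le E\|\nabla g(Z)\|^2$.

THEOREM 1. *Let $U$ consist of $N\ge1$ unit vectors, and let $\kappa\ge\sqrt{2\log(2N)}$, $0<\eta\le1$ and $R\ge21\kappa/\eta$. For nonempty sets $\Theta_1,\dots,\Theta_k\subset H$ and numbers $s_j>0$, put*

$$z_j(y)=s_j\,w\Big(\inf_{x\in\Theta_j}|y-x|_U-R\Big).$$

*Suppose that $M_1,\dots,M_k:H\to\mathbb R$ satisfy, for all $i,j,y,y'$,*

$$|M_j(y)-M_j(y')|\le s_j|y-y'|_U,\qquad |M_i(y)-M_j(y)|\le z_i(y)+z_j(y). \tag{2.3}$$

*Then there is an estimator $\delta$ such that, for every $j$ and every $\theta\in\Theta_j$,*

$$|E_\theta\delta-M_j(\theta)|\le Rs_j,\qquad \operatorname{Var}_\theta\delta\le(1+\eta)^2s_j^2 . \tag{2.4}$$

PROOF. The functions $M_j$ and $z_j$ depend on $y$ only through its projection on the span of $U$. We may therefore work in this span, where $|\cdot|_U$ is a norm and the data provide $X=\theta+Z$ with $Z$ standard normal.

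Note that $\kappa>1$. The usual bounds for Gaussian maxima give $E|Z|_U\le\kappa$ and, for $t\ge0$,

$$P(|Z|_U>\kappa+t)\le2Ne^{-(\kappa+t)^2/2}\le e^{-t-t^2/2}.$$

Hence $G=w(|Z|_U-\kappa)$ satisfies

$$EG^2=1+\int_0^\infty te^{t^2/2}P(|Z|_U>\kappa+t)\,dt\le2 . \tag{2.5}$$

Let $M=\max_i(M_i-z_i)$. This function is continuous, and by (2.3)

$$|M-M_j|\le z_j\quad\text{for every } j. \tag{2.6}$$

We smooth $M$ so that the discrepancy in (2.6) adds little to the variance. The function

$$\chi(x)=\min\{1,(3\kappa-|x|_U)_+/\kappa\}$$

is 1-Lipschitz and equals 1 when $|x|_U\le2\kappa$. By Markov's inequality $E\chi(Z)\ge1/2$. Let $q$ be the probability density proportional to $\chi$ times the density of $Z$. It is Lipschitz and vanishes when $|x|_U\ge3\kappa$. For every unit vector $v$,

$$\int|\langle v,\nabla q\rangle|\le2\big(1+E|\langle v,Z\rangle|\big)\le4 .$$

Put $h=6/\eta$ and $Sg(y)=\int g(y+hx)q(x)\,dx$. If $g$ is continuous, then $Sg$ is continuously differentiable, and differentiating the kernel gives

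$$\|\nabla Sg(y)\|\le\frac4h\sup_{|x|_U\le3\kappa}|g(y+hx)| . \tag{2.7}$$

Take $\delta=SM(X)$ and let $\theta\in\Theta_j$. Since $R\ge3\kappa h+\kappa+\sqrt2$, we have $z_j(X+hx)\le s_jG$ whenever $|x|_U\le3\kappa$. By (2.3) and (2.6),

$$|\delta-M_j(\theta)|\le s_j\big(|Z|_U+3\kappa h+G\big).$$

The right side is square integrable and has mean at most $Rs_j$. This gives the first part of (2.4).

Next write $SM=SM_j+S(M-M_j)$. The first term is $s_j$-Lipschitz, so (2.6) and (2.7) give $\|\nabla SM(X)\|\le s_j(1+4G/h)$. By (2.5) and the Poincaré inequality, the standard deviation of $\delta$ is at most $s_j(1+4\sqrt2/h)\le(1+\eta)s_j$. □

**3. Infinite-dimensional models with several classes.** Let $\mathscr F_1,\dots,\mathscr F_k$ be nonempty convex subsets of a vector space on which $K$ and $L$ are linear. Let $s_j>0$ be the standard deviation allowed on $\mathscr F_j$. Write

$$\theta_f=Kf/\sigma,\qquad\Theta_j=\{\theta_f:f\in\mathscr F_j\},\qquad\rho_j(y)=\inf_{x\in\Theta_j}\|y-x\| .$$

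A *route* consists of points $y_0,\dots,y_n\in H$, $n\ge1$, and labels $j_1,\dots,j_n\in\{1,\dots,k\}$. The leg from $y_{\nu-1}$ to $y_\nu$ carries the label $j_\nu$. For real $a$, the cost of the route is

$$c_a=\sum_{\nu=1}^ns_{j_\nu}\|y_\nu-y_{\nu-1}\|+\sum_{\nu=1}^{n-1}\Big[s_{j_\nu}w\big(\rho_{j_\nu}(y_\nu)+a\big)+s_{j_{\nu+1}}w\big(\rho_{j_{\nu+1}}(y_\nu)+a\big)\Big]. \tag{3.1}$$

Thus travel under label $j$ costs $s_j$ per unit length. A change of label incurs a fee, which is large unless the change is made near both classes. Define

$$\Omega_a(i,j)=\sup\{Lf-Lg-c_a\}, \tag{3.2}$$

where the supremum is over $f\in\mathscr F_i$, $g\in\mathscr F_j$ and routes from $\theta_f$ to $\theta_g$ with first label $i$ and last label $j$. Finally, let $\omega_j$ be the modulus of $\mathscr F_j$ and put

$$\Lambda_j(s)=\sup_{\varepsilon\ge0}[\omega_j(\varepsilon)-s\varepsilon/\sigma].$$

THEOREM 2. *Let $\mathscr F_1,\dots,\mathscr F_k$ be nonempty and convex, and let $s_j>0$ and $0\le B_j<\infty$.*

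(i) *If an estimator of $Lf$ has absolute bias at most $B_j$ and variance at most $s_j^2$ on $\mathscr F_j$ for every $j$, then*

$$B_i+B_j\ge\Omega_2(i,j)\quad\text{for all } i,j. \tag{3.3}$$

(ii) *Let $0<\eta\le1$ and $R=40\cdot2^{k/2}/\eta$. If*

$$B_i+B_j\ge\Omega_{-R}(i,j)\quad\text{for all } i,j, \tag{3.4}$$

*then some estimator has absolute bias at most $B_j+Rs_j$ and variance at most $(1+\eta)^2s_j^2$ on $\mathscr F_j$ for every $j$.*

(iii) *If $k=1$, both conditions reduce to $2B_1\ge\Lambda_1(s_1)$. When this holds, an affine estimator has absolute bias at most $B_1$ and variance at most $s_1^2$.*

Parts (i) and (iii) together recover (1.2) for $V>0$.

PROOF. We begin with (i). Fix $f$, $g$ and a route as in (3.2). Put $\mu_0=m(\theta_f)$, $\mu_n=m(\theta_g)$ and $\mu_\nu=\mu(y_\nu)$ for $0<\nu<n$. For the $\nu$th leg write $s=s_{j_\nu}$ and choose $x,x'\in\Theta_{j_\nu}$, taking $x=\theta_f$ if $\nu=1$ and $x'=\theta_g$ if $\nu=n$. The segment from $x$ to $x'$ lies in $\Theta_{j_\nu}$, so Lemma 1(i) gives

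$$\begin{aligned}|\mu_{\nu-1}-\mu_\nu|\le{}& s\|y_\nu-y_{\nu-1}\|+\big[|\mu_{\nu-1}-m(x)|+s\|y_{\nu-1}-x\|\big]\\&+\big[|\mu_\nu-m(x')|+s\|y_\nu-x'\|\big].\end{aligned}$$

A bracket belonging to an end of the route vanishes. Every other bracket is bounded by (2.1). Taking infima over $x,x'$ and summing over the legs gives $|m(\theta_f)-m(\theta_g)|\le c_2$. The bias bounds then yield (3.3).

The proof of (ii) has three steps. Number the classes so that $s_1\le\dots\le s_k$. Let $c^U$ denote the cost $c_{-R}$ with $|\cdot|_U$ in place of the norm, both in the lengths and in the distances $\rho_j$.

*Step 1: finitely many label sequences suffice.* Call a label sequence *reduced* if a smaller label occurs between any two equal labels. If a sequence is not reduced, there are $\nu<\nu'$ with $j_\nu=j_{\nu'}$ and no smaller label between them. Replace legs $\nu,\dots,\nu'$ by a single leg from $y_{\nu-1}$ to $y_{\nu'}$ with label $j_\nu$.

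By the triangle inequality the travel cost does not increase. Some fees disappear and the others are unchanged. The endpoints and the first and last labels are preserved. Hence only reduced sequences matter, for $c_a$ as well as for $c^U$.

In a reduced sequence the label 1 occurs at most once, and on either side of it stands a reduced sequence in the remaining labels. By induction the length is less than $2^k$. The number $N_k$ of reduced sequences, including the empty one, satisfies $N_0=1$ and $N_k\le N_{k-1}+N_{k-1}^2$. Therefore $N_k+1\le2^{2^k}$.

*Step 2: finitely many directions suffice.* This step extends the convex duality behind the affine estimators of Donoho (1994) and Cai and Low (2004). Fix a reduced sequence $j_1=i,\dots,j_n=j$. Choose $f\in\mathscr F_i$ and $g\in\mathscr F_j$, and put $y_0=\theta_f$, $y_n=\theta_g$. For $0<\nu<n$ choose $y_\nu\in H$, $x_\nu\in\Theta_{j_\nu}$ and $x_\nu'\in\Theta_{j_{\nu+1}}$.

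Let $v=(v_1,\dots,v_{3n-2})$ list the differences $y_{\nu-1}-y_\nu$, $y_\nu-x_\nu$ and $y_\nu-x'_\nu$. By (3.4),

$$\tau:=Lf-Lg-B_i-B_j\le\Psi(v):=\sum_l\psi_l(\|v_l\|), \tag{3.5}$$

where each $\psi_l(r)$ is a positive multiple of $r$ or of $w(r-R)$, as in (3.1).

The function $\Psi$ is finite, continuous and convex on $H^{3n-2}$. As the choices vary, the pairs $(v,\tau)$ form a convex set, and by (3.5) this set misses the open convex set $\{(v,t):t>\Psi(v)\}$. The Hahn–Banach theorem gives a closed separating hyperplane, which is not vertical because $\Psi$ is finite everywhere. So there is an affine function

$$A(v)=a_0+\sum_l\langle b_l,v_l\rangle \tag{3.6}$$

with $A\le\Psi$ everywhere and $\tau\le A(v)$ for all of our pairs.

Choose unit vectors $u_l$ such that $b_l=\|b_l\|u_l$. Replacing each $v_l$ by $\langle u_l,v_l\rangle u_l$ does not change $A(v)$, and so

$$\tau\le A(v)\le\sum_l\psi_l\big(|\langle u_l,v_l\rangle|\big).$$

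Let $U$ collect the vectors $u_l$ from all reduced sequences. Taking infima over $x_\nu,x'_\nu$ and using Step 1, we obtain

$$Lf-Lg-c^U\le B_i+B_j \tag{3.7}$$

for all $i,j$ and all $f$, $g$ and routes allowed in (3.2). The set $U$ has $N\le3\cdot2^k\cdot2^{2^k}$ elements. For $k\ge2$ this gives $2\log(2N)\le3\cdot2^k$, and $\kappa=(3\cdot2^k)^{1/2}$ satisfies $R\ge21\kappa/\eta$.

*Step 3: construction of the target means.* We adapt the extension formula of McShane (1934). Put

$$M_j(y)=\sup\{Lf-B_i-c^U\},$$

where the supremum is over all $i$, all $f\in\mathscr F_i$ and all routes from $\theta_f$ to $y$ with first label $i$ and last label $j$. For $g\in\mathscr F_j$, the route with one leg of length zero, together with (3.7), shows that

$$Lg-B_j\le M_j(\theta_g)\le Lg+B_j . \tag{3.8}$$

Moving the last point of a route changes only the length of its last leg. Hence $M_j$ is finite and satisfies the first inequality of (2.3). If a route ends at $y$ with label $i$, appending a leg of length zero with label $j$ adds exactly $z_i(y)+z_j(y)$ to its cost. This gives the second inequality of (2.3). Theorem 1 and (3.8) now prove (ii) for $k\ge2$.

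Finally let $k=1$. By Step 1 only routes with one leg matter, so $\Omega_a(1,1)=\Lambda_1(s_1)$ for every $a$. In (3.6) the inequality $a_0+\langle b_1,v\rangle\le s_1\|v\|$ forces $a_0\le0$ and $\|b_1\|\le s_1$. The values of $Lf-\langle b_1,\theta_f\rangle$ on $\mathscr F_1$ therefore lie in an interval of length $2B_1$. Adding its midpoint to $X(b_1)$ gives the estimator required in (iii), and hence in (ii). □

**4. Nonconvex and nested parameter spaces.** We now make the criterion explicit in several problems. The first is that of Low (1995) with a finite union in place of a convex set.

COROLLARY 1. *Let $\mathscr F$ be a union of $k$ nonempty convex sets, and let $V>0$ and $0<\eta<1$. Then (1.4) holds with $C$ depending only on $k$ and $\eta$.*

PROOF. Below $C$ denotes constants depending only on $k$ and $\eta$. For points as in (1.3) write $d_\nu=\|\theta_{g_\nu}-\theta_{f_{\nu+1}}\|$.

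For the lower bound take all $s_j=\sqrt V$. Consider the route from $\theta_{f_1}$ to $\theta_{g_n}$ which changes label midway between $\theta_{g_\nu}$ and $\theta_{f_{\nu+1}}$. Its cost satisfies

$$c_2/\sqrt V\le\sum_{\nu\le n}\|\theta_{f_\nu}-\theta_{g_\nu}\|+\sum_{\nu<n}\big[d_\nu+2w(d_\nu/2+2)\big].$$

Each bracket is at most $\exp\{d_\nu^2/(16(1-\eta)^2)\}+C$. The bound follows from Theorem 2(i).

For the upper bound take all $s_j=\sqrt V/(1+\eta)$. As the $s_j$ are equal, the merging in Step 1 can remove every repeated label. Given a route with distinct labels, call its end parameters $f_1$ and $g_n$. For $0<\nu<n$ choose $g_\nu\in\mathscr F_{j_\nu}$ and $f_{\nu+1}\in\mathscr F_{j_{\nu+1}}$ which attain $\rho_{j_\nu}(y_\nu)$ and $\rho_{j_{\nu+1}}(y_\nu)$ to within 1. Let $r_\nu$ be the larger of their two distances from $y_\nu$. Then $d_\nu\le2r_\nu$ and

$$(1+\eta)c_{-R}/\sqrt V\ge\sum_{\nu\le n}\|\theta_{f_\nu}-\theta_{g_\nu}\|+\sum_{\nu<n}\big[w(r_\nu-1-R)-2r_\nu\big].$$

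Each bracket is at least $(1+\eta)\exp\{r_\nu^2/(4(1+\eta)^2)\}-C$. Hence

$$\Omega_{-R}(i,j)\le\Gamma((1+\eta)\sigma)+C\sqrt V .$$

The right side is nonnegative. If it is finite, apply Theorem 2(ii) with every $B_j$ equal to half of it. □

For two classes the tradeoff can be expressed through the between-class modulus of Cai and Low (2005),

$$\omega_+(\varepsilon)=\sup\{|Lf-Lg|:\ \|Kf-Kg\|\le\varepsilon,\ f\in\mathscr F_1,\ g\in\mathscr F_2\}.$$

If the classes have a common point, shrinking toward it shows that $\omega_+(c\varepsilon)\le c\,\omega_+(\varepsilon)$ for $c\ge1$.

COROLLARY 2. *Let $\mathscr F=\mathscr F_1\cup\mathscr F_2$, where the two convex classes intersect and $\omega_+$ is finite. Let $\sigma\to0$ and let $V=V_\sigma>0$ satisfy $D:=\omega_+(\sigma)/\sqrt V\to\infty$. Put $t=4\sqrt{\log D}$. If $\Lambda_j(\sqrt V/2)=o(\omega_+(\sigma t))$ for $j=1,2$, then*

$$B(V,\sigma)\sim\frac12\,\omega_+\Big(\sigma\sqrt{8\log\big(\omega_+^2(\sigma)/V\big)}\Big)=\frac12\,\omega_+(\sigma t). \tag{4.1}$$

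PROOF. Fix $0<\eta<1$, let $\sigma'=(1\pm\eta)\sigma$ and put

$$J=\sup_\varepsilon\Big[\omega_+(\varepsilon)-\sqrt V\exp\big(\varepsilon^2/(16\sigma'^2)\big)\Big].$$

By (1.3), $J\le\Gamma(\sigma')\le J_++\Lambda_1(\sqrt V/2)+\Lambda_2(\sqrt V/2)$.

At $\varepsilon=c\sigma't$ the term subtracted in $J$ is $\sqrt VD^{c^2}$. For $c=1-\eta$ this is $o(\omega_+(\sigma))$, so

$$J\ge\big((1-\eta)^2-o(1)\big)\,\omega_+(\sigma t).$$

Once $D$ is large, $\omega_+(c\sigma't)\le2ct\sqrt VD\le\sqrt VD^{c^2}$ for all $c\ge1+\eta$. So $J\le(1+\eta)^2\omega_+(\sigma t)$. Since $\sqrt V=o(\omega_+(\sigma t))$, the claim follows from Corollary 1 on letting $\eta\to0$. □

As an example, take classes with unequal smoothness on the two sides of a point, similar to those in Example 2 of Cai and Low (2005). Let $K$ be the identity, $Lf=f(1/2)$ and $0<\alpha<\beta\le1$. Let $\mathscr F_1$ consist of the measurable $f$ for which $|f(\frac12+x)-f(\frac12)|$ is at most $|x|^\beta$ when $x<0$ and at most $|x|^\alpha$ when $x>0$. Let $\mathscr F_2$ be its mirror image.

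Among differences $f-g$ with $f\in\mathscr F_1$, $g\in\mathscr F_2$ and $Lf-Lg=b>0$, the smallest norm belongs to $(b-|x|^\alpha-|x|^\beta)_+$. Integrating its square gives, as $\varepsilon\to0$,

$$\omega_+(\varepsilon)\sim(c_\alpha\varepsilon^2)^{p/2},\qquad p=\frac{2\alpha}{2\alpha+1},\qquad c_\alpha=\frac{(\alpha+1)(2\alpha+1)}{4\alpha^2}.$$

Within one class, such a difference is at least $b-2|x|^\beta$ on the smoother side. Hence $\omega_j(\varepsilon)\le C(\varepsilon^{2\beta/(2\beta+1)}+\varepsilon)$.

Now let $V=\sigma^{2\gamma}$ with $p<\gamma\le1-p/(2\beta)$, a range which is nonempty because $\alpha<\beta$. Then $\Lambda_j(\sqrt V/2)=O(\sigma^{2\beta(1-\gamma)})=O(\sigma^p)$, and Corollary 2 yields

$$B(\sigma^{2\gamma},\sigma)\sim\tfrac12\big\{16c_\alpha(\gamma-p)\,\sigma^2\log(1/\sigma)\big\}^{p/2}. \tag{4.2}$$

By contrast, the right side of (1.2) is at least of order $\sigma^{2\alpha(1-\gamma)}$, and $2\alpha(1-\gamma)<p$. That expression still bounds from below the bias of every affine estimator with variance at most $V$. Affine estimators therefore lose a power of $\sigma$.

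Theorem 2 also gives the bias incurred by asking for a smaller variance on a subclass. The threshold $t$ below is familiar from adaptive estimation; see Lepski (1990) and Klemelä and Tsybakov (2001).

COROLLARY 3. *Let $\mathscr F_1\subset\mathscr F_2$ be nonempty and convex, and let $0<s_1\le s_2$. Put $t=\sqrt{2\log(s_2^2/s_1^2)}$ and*

$$b=\max\Big\{\tfrac12\Lambda_2(s_2),\ \sup_{\varepsilon\ge0}\big[\omega_+(\varepsilon)-s_2(\varepsilon/\sigma-t)_+\big]\Big\}.$$

*If an estimator has variance at most $s_j^2$ and absolute bias at most $B_j$ on $\mathscr F_j$, $j=1,2$, then $B_1+B_2\ge b-9s_2$.*

*Conversely, suppose that $b$ and $\Lambda_1=\Lambda_1(s_1)$ are finite, and let $0<\eta\le1$ and $R=80/\eta$. Then some estimator has variance at most $(1+\eta)^2s_j^2$ on $\mathscr F_j$, and absolute bias at most $\frac12\Lambda_1+Rs_1$ on $\mathscr F_1$ and at most $b+\frac12\Lambda_1+4Rs_2$ on $\mathscr F_2$.*

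PROOF. Note that $s_1t\le s_1w(t)=s_2$.

For the lower bound, routes with one leg give $2B_2\ge\Lambda_2(s_2)$. Next let $f\in\mathscr F_1$, $g\in\mathscr F_2$ and $d=\|\theta_f-\theta_g\|$. Travel along the segment from $\theta_f$ to $\theta_g$, which lies in $\Theta_2$, and change from label 1 to label 2 after a distance $r=\min\{d,(t-2)_+\}$. Then

$$c_2\le s_1r+s_1w(r+2)+es_2+s_2(d-r)\le s_2(d-t)_++(3+2e)s_2 .$$

Apply (3.3) to this route and to its reversal.

For the converse, the reduced sequences are $(1)$, $(2)$, $(1,2)$, $(2,1)$ and $(2,1,2)$. Let $y$ be a point where the label changes, let $f'\in\mathscr F_1$, and put $r=\|y-\theta_{f'}\|$. For $g\in\mathscr F_2$ and $f\in\mathscr F_1$,

$$|Lf'-Lg|\le b+s_2\|y-\theta_g\|+s_2(r-t)_+,\qquad|Lf'-Lf|\le\Lambda_1+s_1\|\theta_{f'}-\theta_f\|. \tag{4.3}$$

Moving an end of the leg with label 1 from $y$ to $\theta_{f'}$ lengthens it by at most $r$. Moreover

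$$s_1r+s_2(r-t)_+-s_1w(r-R)\le(2R+4)s_2 . \tag{4.4}$$

To see this, put $u=(r-t-R)_+$. The first two terms total at most $s_2(1+2R+2u)$. If $u>0$, then $s_1w(r-R)\ge s_2(1+u^2/4)\ge s_2(2u-3)$.

Apply (4.3) and (4.4) at each change of label, letting $r\downarrow\rho_1(y)$. With $b'=b+(2R+4)s_2$ this gives

$$\Omega_{-R}(1,1)\le\Lambda_1,\qquad\Omega_{-R}(1,2),\ \Omega_{-R}(2,1)\le\Lambda_1+b',\qquad\Omega_{-R}(2,2)\le\Lambda_1+2b'. \tag{4.5}$$

So (3.4) holds with $B_1=\Lambda_1/2$ and $B_2=\Lambda_1/2+b'$, and Theorem 2(ii) completes the proof. □

When the standard deviation is proportional to $\sigma$ and $\sigma\to0$, both convexity and linearity can be dropped. The norm in (1.2) is then replaced by distance measured inside the parameter space.

COROLLARY 4. *Let $K$ be the identity, let $\mathscr F\subset H$ be nonempty and compact, and let the functional to be estimated be any continuous $T:\mathscr F\to\mathbb R$. Let $d_{\mathscr F}(f,g)\in[0,\infty]$ be the infimum of the lengths of curves in $\mathscr F$ from $f$ to $g$. Then for every $\lambda>0$,*

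$$\lim_{\sigma\to0}B(\lambda^2\sigma^2,\sigma)=\tfrac12\sup_{f,g\in\mathscr F}\big[Tf-Tg-\lambda\,d_{\mathscr F}(f,g)\big]. \tag{4.6}$$

PROOF. By Lemma 1(i), the right side is a lower bound for every $\sigma$. It is also nonnegative. So it is enough to show that the supremum is at least $A$ whenever $0<A<\limsup_{\sigma\to0}2B(\lambda^2\sigma^2,\sigma)$.

Fix $0<\eta<1$. Cover the graph of $T$ in $H\times\mathbb R$ by finitely many balls of radius $\eta$ centered on the graph. Apply Corollary 1 to these balls, with the two coordinate maps as $K$ and $L$. Any estimator for the union of the balls serves for the original problem, and $C\sqrt V\to0$. Hence for arbitrarily small $\sigma$ there are points $f_\nu,g_\nu$ at which the expression defining $\Gamma((1+\eta)\sigma)$ exceeds $A$.

Since $L$ is bounded on the balls, each jump $\|Kg_\nu-Kf_{\nu+1}\|$ is $O(\sigma\sqrt{\log(1/\sigma)})$. For small $\sigma$ the jumps total at most $\eta$. The polygon through $Kf_1,Kg_1,\dots,Kf_n,Kg_n$ then stays within $2\eta$ of $\mathscr F$, and its length $\ell$ satisfies

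$$Lf_1-Lg_n-\lambda(\ell-\eta)/(1+\eta)>A .$$

Now let $\eta\to0$ along a sequence. The lengths remain bounded and $\mathscr F$ is compact. By the Arzelà–Ascoli theorem a subsequence of the polygons, parametrized at constant speed, converges uniformly to a curve in $\mathscr F$. Its length is at most $\liminf\ell$. Call its endpoints $f$ and $g$. Since $f_1$ and $g_n$ are within $\eta$ of the graph and $T$ is continuous, $Lf_1\to Tf$ and $Lg_n\to Tg$. Hence $Tf-Tg-\lambda d_{\mathscr F}(f,g)\ge A$. □

It remains to show that both losses in Theorem 2(ii) are needed, already for $k=2$ and whatever shift is used in (3.4). In the two examples the parameter is $(x,y)\in\mathbb R^2$, and $u_1,u_2\in H$ are orthonormal.

First let $\theta=xu_1$ and $L=y$. Let $\mathscr F_1,\mathscr F_2$ be the two rays which form the graph $y=|x|$, and let $s_1=s_2=1$. Since $|Lf-Lg|\le\|\theta_f-\theta_g\|$, condition (3.4) holds with $B_1=B_2=0$.

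Under $P_0$, the sum of the likelihood ratios at $x$ and $-x$ has variance $4(\cosh x^2-1)$. An estimator with variance at most 4 and absolute bias at most $B$ therefore satisfies, for $x>0$,

$$2x-4B\le m(xu_1)+m(-xu_1)-2m(0)\le4(\cosh x^2-1)^{1/2}.$$

Taking $x=1/4$ gives $B>0.08$. Thus the additive term in the bias cannot be omitted.

Second, let $\theta=xu_1+yu_2$ and $L=x+y$. Let $\mathscr F_1=\{y=0\}$, $\mathscr F_2=\mathbb R^2$, $s_1=1$ and $s_2=2$. Here $\Lambda_1=0$ and $b<\infty$. The derivation of (4.5) is valid for any $R\ge0$, so (3.4) holds with finite $B_1$ and $B_2$.

Suppose that $\delta$ has variance at most 1 on $\mathscr F_1$ and bounded bias on $\mathscr F_2$. On $\mathscr F_1$ we have $\partial m/\partial x=\operatorname{Cov}(\delta,X(u_1))\le1$. Bounded bias forces this derivative to tend to 1 along some sequence $(x_n,0)$, and there $\operatorname{Var}(\delta-X(u_1))\to0$. Applying (2.2) to $\delta-X(u_1)$ shows that $m(x_n,y)-m(x_n,0)\to0$ for every $y$. For large $y$ this contradicts the bound on the bias. Thus the factor $1+\eta$ cannot be omitted either.
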